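# An Elementary Proof of the Regret Bounds for Conformal Contextual Order Fulfillment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer that ranks shipping options with an estimated delivery-time distribution may choose the wrong one. Ye, Hijazi, and Van Hentenryck (2026) bound the resulting regret for contextual sample-average approximation (C-SAA). Their central bound, for conformal predictive systems (CPS), rests on the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality with Massart's sharp constant. This paper proves that bound and its two companions from first principles, with the same hypotheses and constants. The difficult step is reduced to a comparison of volumes in two cubes, and the side of the larger cube is given by an explicit formula. The proof uses no martingale, maximal inequality, minimax argument, or exact distribution formula. One calculus inequality supplies the constants for calibration, scenario evaluation, and log loss. An example shows that the CPS bound implies the sharp DKW inequality, so this step cannot be bypassed.

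## 1. Introduction

An online order is assigned to a warehouse and a carrier while its delivery time is still uncertain. C-SAA makes the assignment by simulating deliveries from a forecast and keeping the candidate decision with the lowest average cost. The regret of that decision is its true expected cost minus the smallest expected cost available.

Ye et al. (2026) prove three bounds on this regret. The first is a deterministic comparison valid for every forecast. The second, treated here as the main theorem, is a finite-sample guarantee for CPS forecasts. The third covers forecasts of class probabilities. Their proof of the CPS guarantee delegates its one difficult step to Massart (1990), and Appendix A.4 shows that the guarantee in turn implies Massart's two-sided inequality. A simpler complete proof therefore has to simplify that step.

The contribution of this paper is such a proof. A calibration sample is viewed as a point of the cube $[0,1]^n$, and the unrepresentative samples are covered by at most $n$ disjoint pieces. When the cube is enlarged to $[-\lambda,1]^n$ for a suitable $\lambda$, each piece grows at least $\exp(2n\varepsilon^2)$ times as much as the cube does. The pieces must therefore have had total volume at most $\exp(-2n\varepsilon^2)$. The regret bound follows by shifting the residuals once and integrating over the level sets of the cost.

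## 2. Related Work

The argument draws on two literatures. Contextual optimization supplies the passage from forecast error to regret, and the theory of empirical distributions controls the forecast error.

### 2.1. Regret of Forecast-Based Decisions

Comparing the minimizers of two uniformly close objectives is standard in sample-average approximation (Kleywegt et al., 2002). The CPS forecast is that of Vovk et al. (2020). The statements in Section 4 are those of Ye et al. (2026), as are the ideas of bracketing perturbed residuals and measuring costs by total variation. The present proof retains these ideas and merges their separate calibration and test shifts into one. Lemma 1 is due to Hoeffding (1963), and its use for log loss follows a textbook proof of Pinsker's inequality (Boucheron et al., 2013).

### 2.2. Concentration of Empirical Distributions

Dvoretzky et al. (1956) prove their inequality with an unspecified leading constant. Massart (1990) obtains the sharp constant through lengthy estimates on the exact crossing formula of Smirnov (1944) and Birnbaum and Tingey (1951). Splitting the event according to a crossing index is classical in this literature.

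The closest argument known to the author is that of Reeve (2024), who proves a stronger, local inequality. He applies Doob's maximal inequality to a continuous-time reverse martingale. He then selects its parameter as a saddle point, whose existence follows from concavity, a topological implicit function theorem, and a fixed-point argument. A Pinsker-type inequality gives the final exponent. The weights $(1+\lambda/t)^k$ used below are his, and inequality (A.4) could also be derived from his martingale. Here the weights arise directly as ratios of volumes, and a closed-form choice of $\lambda$ replaces the saddle-point construction.

Le Boudec (2026) presents a proof of the DKW–Massart inequality that he describes as simpler and less technical than Reeve's. Only part of that paper's abstract was available to the author. No step-by-step comparison with it is offered, and overlap with Lemma 2 cannot be excluded.

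## 3. Problem Setting

The setting is that of Ye et al. (2026, Appendix C.1), with the epoch and state omitted from the notation. The state, and hence the options, costs, and calibration groups in use, may depend on the calibration data. The true delivery distributions at a given state depend neither on those data nor on how candidates are generated.

### 3.1. Fulfillment Decision

The fulfillment options $a$ and the feasible decisions $z\in\mathcal Z$ form finite nonempty sets. Decision $z$ sends $u_a(z)\ge0$ units through option $a$, with $\sum_a u_a(z)\le\bar u$. Write $\mu_a$ for the true expected cost per unit of option $a$, and $\widehat\mu_a$ for its forecast value. The two objectives are

$$
J(z)=R(z)+\sum_a u_a(z)\mu_a,\qquad 
\widehat J(z)=R(z)+\sum_a u_a(z)\widehat\mu_a,
$$

where $R$ collects the first-stage and expected recourse costs. Let $z^*$ minimize $J$ over $\mathcal Z$.

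C-SAA holds a nonempty candidate set $\mathcal C\subseteq\mathcal Z$, whose gap is $\Gamma=\min_{\mathcal C}J-J(z^*)$. It implements a minimizer $\widehat z$ over $\mathcal C$ of $\widehat J_{N_2}$, the average objective over $N_2$ evaluation scenarios. Given the forecasts, calibration data, state, and candidate generation, the scenarios are iid. Each candidate's scenario objective has conditional mean $\widehat J(z)$ and lies in an interval of length at most $\Delta_{\rm obj}<\infty$. For $\alpha_s\in(0,1)$, put

$$
e_{N_2}=\Delta_{\rm obj}\sqrt{\frac{\log(2|\mathcal C|/\alpha_s)}{2N_2}}.
$$

### 3.2. Delivery-Time Forecasts

**CPS forecasts.** Independent training data fix the fitted models and $B$ calibration groups. For each fitted model $h$, let $m$ be the population regression function and let $d=m-h$. Group $b$ contains $n_b\ge1$ observations $(X_j,U_j)$, $j\in\mathcal J_b$. Given the training data and group memberships, its population residuals $E_j=U_j-m(X_j)$ are iid with an $M_b$-Lipschitz cumulative distribution function (CDF) $G_b$.

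Option $a$ has features $x_a$ and uses group $b(a)$. Its forecast of the response $U$ puts equal mass on the points

$$
h(x_a)+U_j-h(X_j),\qquad j\in\mathcal J_{b(a)}.
$$

Its cost per unit is $g_a(U)$, where $g_a:\mathbb R\to\mathbb R$ has finite total variation $V_a$ and need not be continuous. With $H_a$ the true CDF of $U-m(x_a)$, define

$$
\zeta_b^{\rm cal}=\max_{j\in\mathcal J_b}|d(X_j)|,\qquad
\zeta_a^{\rm te}=|d(x_a)|,\qquad
\xi_a=\|G_{b(a)}-H_a\|_\infty .
$$

**Class-probability forecasts.** Option $a$ has $K$ outcomes, with costs $c_{ak}$, true probabilities $\theta_{ak}$, and forecast probabilities $p_{ak}$. Define

$$
\Delta_a=\max_k c_{ak}-\min_k c_{ak},\qquad
r_a^{\rm B}=\sum_k(p_{ak}-\theta_{ak})^2,\qquad
r_a^{\log}=\sum_{k:\,\theta_{ak}>0}\theta_{ak}\log\frac{\theta_{ak}}{p_{ak}},
$$

where $r_a^{\log}$ may be infinite.

## 4. Theoretical Properties

The propositions carry the same numbers as in Ye et al. (2026). The first turns errors in expected cost into regret.

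**Proposition 1 (Arbitrary forecasts).** *If $|\widehat\mu_a-\mu_a|\le\delta$ for every option and $|\widehat J_{N_2}-\widehat J|\le\varepsilon$ on $\mathcal C$, then*

$$
J(\widehat z)-J(z^*)\le 2\bar u\delta+2\varepsilon+\Gamma .
$$

The main theorem supplies values of $\delta$ and $\varepsilon$ for CPS.

**Proposition 2 (CPS forecasts).** *For $\alpha_c\in(0,1)$, let*

$$
e_b=\sqrt{\frac{\log(2B/\alpha_c)}{2n_b}},\qquad
\delta_a^{\rm CPS}=V_a\bigl[e_{b(a)}+M_{b(a)}(\zeta^{\rm cal}_{b(a)}+\zeta^{\rm te}_a)+\xi_a\bigr].
$$

*With probability at least $1-\alpha_c-\alpha_s$,*

$$
J(\widehat z)-J(z^*)\le 2\bar u\max_a\delta_a^{\rm CPS}+2e_{N_2}+\Gamma .
$$

The proof gives slightly more. The sum $\zeta^{\rm cal}_{b(a)}+\zeta^{\rm te}_a$ can be replaced by $\max_{j\in\mathcal J_{b(a)}}|d(X_j)-d(x_a)|$, so a constant bias in the regression model contributes nothing to the bound.

**Proposition 3 (Class-probability forecasts).** *Let $\delta_a=\frac{\Delta_a}{2}\min\bigl\{\sqrt{Kr_a^{\rm B}},\sqrt{2r_a^{\log}}\bigr\}$. With probability at least $1-\alpha_s$,*

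$$
J(\widehat z)-J(z^*)\le 2\bar u\max_a\delta_a+2e_{N_2}+\Gamma .
$$

The proofs are in Appendix A. Beyond calculus and basic probability, they use only the Markov, Jensen, and Cauchy–Schwarz inequalities and the decomposition of a function of bounded variation into monotone parts.

## 5. Conclusions

This paper derives the three regret bounds for C-SAA without quoting any concentration theorem. The saving lies in the calibration step, where a volume comparison and the minimum of one convex function replace Massart's estimates or Reeve's martingale and saddle point. The deterministic steps were already short and are only condensed.

The scope of the bounds is unchanged. They concern one decision and calibration groups fixed in advance. Groups learned from the calibration sample and regret over the whole planning horizon require further arguments.

## Appendix A. Proofs and Supporting Results

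### A.1. Auxiliary Concentration Lemmas

**Lemma 1 (Hoeffding's bound).** *For all $p\ge0$ and $s\ge0$,*

$$
\log\bigl(1+p(\mathrm e^s-1)\bigr)\le ps+s^2/8. \tag{A.1}
$$

*Consequently, if a random variable $X$ lies in an interval of length $\Delta$, then for all real $s$,*

$$
\log\mathbb E\,\mathrm e^{s(X-\mathbb EX)}\le s^2\Delta^2/8. \tag{A.2}
$$

**Proof.** The left side of (A.1) vanishes at $s=0$. Its derivative is $q=p\mathrm e^s/(1+p(\mathrm e^s-1))$, which equals $p$ at $s=0$, and its second derivative is $q(1-q)\le1/4$. Integrating twice gives (A.1).

For $X\in[0,1]$ and $s\ge0$, take expectations in the convexity bound $\mathrm e^{sX}\le1+X(\mathrm e^s-1)$ and apply (A.1) with $p=\mathbb EX$. An affine change of $X$ gives (A.2) in general. $\square$

**Lemma 2 (Sharp DKW inequality).** *Let $\widetilde G$ be the empirical CDF of $n$ iid observations with CDF $G$. For every $\varepsilon>0$,*

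$$
\mathbb P\{\|\widetilde G-G\|_\infty>\varepsilon\}\le2\exp(-2n\varepsilon^2). \tag{A.3}
$$

**Proof.** Represent the observations as quantiles $G^{-1}(x_j)$, with $x$ uniform on $[0,1]^n$, and write $\nu(t)=|\{j:x_j\le t\}|$. Then $\widetilde G(v)=\nu(G(v))/n$. The reflection $x_j\mapsto1-x_j$ exchanges the largest upward and downward deviations of $\nu(t)/n$ from $t$. It therefore suffices to show that

$$
S=\{x\in[0,1]^n:\ \nu(t)/n>t+\varepsilon\ \text{ for some }t\in[0,1]\}
$$

has volume at most $\exp(-2n\varepsilon^2)$.

*Enlarging the cube.* For integers $k$ with $n\varepsilon<k\le n$, put $t_k=k/n-\varepsilon>0$ and

$$
S_k=\{x\in\mathbb R^n:\ \nu(t_k)=k,\ \text{ and }\ \nu(t_l)<l\ \text{ for }k<l\le n\}.
$$

These sets are disjoint, and they cover $S$. Indeed, if $t$ witnesses $x\in S$, then $k=\nu(t)$ satisfies $t_k>t\ge0$, so $\nu(t_k)\ge k$. The largest $k$ with $\nu(t_k)\ge k$ has $\nu(t_k)=k$, since otherwise $k+1$ would also qualify. For that index, $x\in S_k$.

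Split $S_k$ according to which $k$ coordinates are at most $t_k$. Within each part, the remaining conditions involve only the other $n-k$ coordinates, all of which exceed $t_k$. Passing from $[0,1]^n$ to $[-\lambda,1]^n$, where $\lambda>0$, thus changes only the range of the $k$ free coordinates, from $[0,t_k]$ to $[-\lambda,t_k]$. This multiplies the volume by $(1+\lambda/t_k)^k$. The enlarged pieces are disjoint subsets of the enlarged cube, so

$$
\sum_k(1+\lambda/t_k)^k\operatorname{vol}\bigl(S_k\cap[0,1]^n\bigr)\le(1+\lambda)^n. \tag{A.4}
$$

*Choosing the enlargement.* On $(0,\infty)$, the function $\phi(s)=s/(\mathrm e^s-1)$ satisfies

$$
\phi'(s)=-\frac{w'(s)}{(\mathrm e^s-1)^2}<0,\qquad
\phi''(s)=\frac{\mathrm e^s\,w(s)}{(\mathrm e^s-1)^3}>0,
$$

where $w(s)=(s-2)\mathrm e^s+s+2=\sum_{i\ge3}(i-2)s^i/i!$. Take

$$
\lambda=-\varepsilon/\phi'(4\varepsilon)>0,
$$

so that the convex function $\lambda\phi(s)+\varepsilon s$ is smallest at $s=4\varepsilon$. Put $p=\lambda/(\mathrm e^{4\varepsilon}-1)$. For $s=\log(1+\lambda/t_k)$, one has $t_k=\lambda/(\mathrm e^s-1)$, and hence

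$$
\frac kn\,s=(t_k+\varepsilon)s=\lambda\phi(s)+\varepsilon s
\ \ge\ 4\varepsilon p+4\varepsilon^2
\ \ge\ \log(1+\lambda)+2\varepsilon^2 .
$$

The last step is (A.1) evaluated at $4\varepsilon$. Every factor $(1+\lambda/t_k)^k$ in (A.4) is therefore at least $(1+\lambda)^n\exp(2n\varepsilon^2)$, which gives $\operatorname{vol}(S)\le\exp(-2n\varepsilon^2)$. $\square$

### A.2. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** On $\mathcal C$, the functions $J$ and $\widehat J_{N_2}$ differ by at most $\bar u\delta+\varepsilon$. Hence

$$
J(\widehat z)\le\min_{\mathcal C}\widehat J_{N_2}+(\bar u\delta+\varepsilon)
\le\min_{\mathcal C}J+2(\bar u\delta+\varepsilon),
$$

and $\min_{\mathcal C}J=J(z^*)+\Gamma$. $\square$

**Proof of Proposition 2.** *Calibration.* Let $\widetilde G_b$ be the empirical CDF of the residuals $E_j$ in group $b$. Apply Lemma 2 conditionally on the training data and group memberships, and sum over the groups. With probability at least $1-\alpha_c$, one has $\|\widetilde G_b-G_b\|_\infty\le e_b$ for every $b$.

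*Expected cost.* On this event the following argument is deterministic, so it holds at every state. Fix an option $a$ and write $b=b(a)$. After $m(x_a)$ is subtracted, the forecast points become $E_j+d(X_j)-d(x_a)$. Each lies within $\zeta=\zeta_b^{\rm cal}+\zeta_a^{\rm te}$ of $E_j$. Their empirical CDF $\widehat H$ therefore satisfies

$$
\widehat H(v)\le\widetilde G_b(v+\zeta)\le G_b(v)+M_b\zeta+e_b\le H_a(v)+\beta,
\qquad \beta=e_b+M_b\zeta+\xi_a .
$$

Using $v-\zeta$ gives $\widehat H(v)\ge H_a(v)-\beta$ in the same way. By limits and complements, the true and forecast probabilities of any half-line, open or closed, differ by at most $\beta$.

Write $g_a=f_1-f_2$, with $f_1,f_2$ nondecreasing and $\sum_i(\sup f_i-\inf f_i)=V_a$. Under either distribution,

$$
\mathbb E f_i(U)=\inf f_i+\int_{\inf f_i}^{\sup f_i}\mathbb P\{f_i(U)>y\}\,dy .
$$

For $\inf f_i<y<\sup f_i$, the set $\{f_i>y\}$ is a half-line. It follows that $|\widehat\mu_a-\mu_a|\le V_a\beta=\delta_a^{\rm CPS}$.

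*Evaluation.* Condition on everything that precedes the evaluation sample. There is no evaluation error if $\Delta_{\rm obj}=0$. Otherwise, apply Markov's inequality and (A.2) with $s=4e_{N_2}/\Delta_{\rm obj}^2$. For each candidate and each sign,

$$
\mathbb P\bigl\{\pm(\widehat J_{N_2}(z)-\widehat J(z))>e_{N_2}\bigr\}
\le\exp\bigl(N_2(s^2\Delta_{\rm obj}^2/8-se_{N_2})\bigr)
=\frac{\alpha_s}{2|\mathcal C|}. \tag{A.5}
$$

Thus $|\widehat J_{N_2}-\widehat J|\le e_{N_2}$ on $\mathcal C$ with probability at least $1-\alpha_s$. Proposition 1, applied on the intersection of this event with the calibration event, finishes the proof. $\square$

### A.3. Proof of Proposition 3

The evaluation bound (A.5) holds for any forecast, so by Proposition 1 it suffices to show that $|\mu_a-\widehat\mu_a|\le\delta_a$. Drop the index $a$, and assume $\Delta>0$, since otherwise the two means agree. Let $\bar c$ be the midpoint of the range of the costs. By Cauchy–Schwarz,

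$$
|\mu-\widehat\mu|=\Bigl|\sum_k(\theta_k-p_k)(c_k-\bar c)\Bigr|\le\frac\Delta2\sqrt{Kr^{\rm B}} .
$$

If $r^{\log}$ is finite, Jensen's inequality and (A.2) give, for every real $s$,

$$
s(\mu-\widehat\mu)-r^{\log}
=\sum_{k:\,\theta_k>0}\theta_k\log\frac{p_k\mathrm e^{s(c_k-\widehat\mu)}}{\theta_k}
\le\log\sum_kp_k\mathrm e^{s(c_k-\widehat\mu)}
\le\frac{s^2\Delta^2}{8}.
$$

The choice $s=4(\mu-\widehat\mu)/\Delta^2$ yields $|\mu-\widehat\mu|\le\frac\Delta2\sqrt{2r^{\log}}$. $\square$

### A.4. The CPS Bound Implies the Sharp DKW Inequality

This example is not used in the proofs above. It shows that Proposition 2 contains Lemma 2 when the state may depend on the calibration sample, as Ye et al. (2026) allow. By the quantile representation, it suffices to treat the uniform distribution $P$ on $[0,1]$.

Take one group of $n$ uniform residuals, with $m=h=0$ and $\xi_a=0$. Set $\alpha_c=2\exp(-2n\varepsilon^2)$, which may be assumed less than one, so that $e_b=\varepsilon$. Fix $\eta>\varepsilon$. On the event $\|\widetilde G-G\|_\infty>\eta$, some half-line $I$ with a rational endpoint has empirical probability greater than $P(I)+\eta$. Let the state select such an $I$ on this event, and a fixed half-line otherwise.

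One unit must be assigned to one of two options. Both assignments are candidates, $R=0$, and each option has a base cost plus a unit penalty:

$$
g_0(U)=1-P(I)+\mathbf 1\{U\in I\},\qquad
g_1(U)=2\eta+P(I)+\mathbf 1\{U\notin I\}.
$$

Here $V_0=V_1=\bar u=\Delta_{\rm obj}=1$ and $\Gamma=0$, so the bound of Proposition 2 is $2\varepsilon+2e_{N_2}$. This is less than $2\eta$ for large $N_2$.

The true means are $\mu_0=1$ and $\mu_1=1+2\eta$, whereas on the event above $\widehat\mu_1<1+\eta<\widehat\mu_0$. By the law of large numbers, C-SAA then selects option 1, at regret $2\eta$, with conditional probability tending to one as $N_2\to\infty$. Proposition 2 and bounded convergence force

$$
\mathbb P\{\|\widetilde G-G\|_\infty>\eta\}\le\alpha_c+\alpha_s .
$$

Letting $\alpha_s\downarrow0$ and $\eta\downarrow\varepsilon$ gives (A.3).
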